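\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Explicit Optimal Query Designs for Learning Weighted Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An additive query to a hidden graph returns the total weight of the edges inside a chosen set of vertices. Optimal non-adaptive sets of queries have long been known to exist, but the proofs are probabilistic. We give a deterministic polynomial-time construction, with a deterministic polynomial-time decoder, that learns every weighted graph of maximum degree $\Delta$ from $O(\Delta n)$ non-adaptive queries. This is optimal for every $\Delta$. A second construction learns every weighted graph with at most $m$ edges from $O(m+n^{1+\epsilon})$ non-adaptive queries, which is optimal when $m\ge n^{1+\epsilon}$. As consequences, we obtain explicit designs of size $O(n)$ for forests and planar graphs, and a deterministic adaptive algorithm for positive weights with the optimal $O(m\log n/\log m)$ queries for all $m$.
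\end{abstract}

\section{Intro}
Consider learning a quadratic function $f(x)=\sum_{u<v}A_{uv}x_ux_v$ on $\{0,1\}^n$ from its values. Equivalently, we want to learn a weighted graph from additive queries. Grebinski and Kucherov \cite{GK} proved that $O(\Delta n)$ non-adaptive queries determine any unweighted graph of maximum degree $\Delta$, and Grebinski \cite{G} extended this to $\Delta$-degenerate graphs. Choi and Kim \cite{CK} and Bshouty and Mazzawi \cite{BMparity} showed that $O(m\log n/\log m)$ non-adaptive queries determine any weighted graph with $m$ edges. These are existence theorems, and they supply neither explicit queries nor an efficient decoder. Bshouty and Mazzawi \cite{BMhyper} list optimal non-adaptive learning in polynomial time as open for both weighted and unweighted graphs.

The efficient optimal algorithms in the literature are adaptive. Mazzawi \cite{M} gave a deterministic one for unweighted graphs. Kim \cite{K} gave a randomized one for weights bounded above and below, and Choi \cite{C} gave a randomized one for arbitrary weights. For positive weights, the deterministic algorithm of \cite{BMtoward} uses $O(m\log n/\log m+m\log\log m)$ queries. Recent algorithms for sparse polynomials of higher degree \cite{E} are also adaptive, and use $O(m\log n)$ queries on graphs.

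In this paper we construct optimal designs that need neither randomness nor adaptivity. For graphs of bounded degree we settle the problem completely, for every $\Delta$ and for weights of arbitrary sign and size. When only the number of edges is bounded, we settle it for $m\ge n^{1+\epsilon}$. Neither result can be reached by learning each neighborhood separately as a sparse vector. A set of $\Delta$ neighbors alone needs $\log\binom{n-1}{\Delta}/\log(\Delta+1)$ queries, which is much more than $\Delta$ when $\Delta=n^{o(1)}$. And when only $m$ is known, we do not know how many queries to give each vertex. We shall therefore build codes in which many neighborhoods share one budget of queries, however the edges are spread among them.

\section{Notation and Terminology}
A weighted graph on $[n]$ is a real symmetric matrix $A$ with zero diagonal. The \emph{additive query} $Q(S)$ is the sum of $A_{uv}$ over the pairs $\{u,v\}\subseteq S$. A \emph{bilinear query} to a matrix $A$ is a value $x^TAy$ with $x,y$ binary vectors. If $A$ is a graph and $x,y$ are the indicators of $S,T$, then
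\[
x^TAy=Q(S\cup T)+Q(S\cap T)-Q(S\setminus T)-Q(T\setminus S),
\]
as one checks edge by edge. Hence it suffices to count bilinear queries.

A class of graphs or matrices has an \emph{explicit design of size $R$} if the following hold:
\begin{enumerate}
\item A deterministic polynomial-time algorithm, given the parameters of the class, lists $R$ queries.
\item Distinct members of the class, with arbitrary real entries, give distinct lists of answers.
\item A deterministic algorithm recovers any member with rational entries, in time polynomial in the dimensions and in the bit length of the answers.
\end{enumerate}
Constants in $O(\cdot)$ may depend on a fixed $\epsilon\in(0,1]$. We write $K=\F_{p^e}$ for a finite field of odd characteristic $p$. In every application $e$ is a constant and $|K|$ is polynomially bounded, so $K$ can be constructed and searched exhaustively. The degree of a rational function is the degree of its numerator minus that of its denominator.

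\section{Design Overview}
A non-adaptive design gives each row $u$ a binary code $x_u$ and each column $v$ a binary code $y_v$. The list of answers is $\sum_{u,v}A_{uv}\,x_u\odot y_v$, where $\odot$ is the Hadamard (entrywise) product. If the codes could take values in a large field, the problem would be easy. The codes $(\alpha_u^k)_k$ and $(\beta_v^k)_k$ have Hadamard product $((\alpha_u\beta_v)^k)_k$, so $2m$ coordinates determine $m$ entries as long as the products $\alpha_u\beta_v$ are distinct.

We shall see that a long block of such coordinates can be replaced by a proportional number of binary ones. This replacement is a linear map, so it is compatible with tensor products of codes, but not with Hadamard products. Thus we need a design that is a direct sum of small tensor products and still has capacity proportional to its total size. We obtain one by keeping the part of a large tensor product that is invariant under a finite abelian group. Section \ref{sec:edges} uses sign changes of square roots, and Section \ref{sec:degree} uses translations of an elliptic curve.

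\section{Binary Simulation}
Say that a matrix $X\in K^{t\times n}$ has \emph{cost} at most $R$ if we can compute in polynomial time a factorization $X=\Lambda B$ with $B\in\{0,1\}^{R\times n}$ and $\Lambda\in K^{t\times R}$. Costs add when matrices are stacked or summed, and multiplying on the left is free. If $X=\Lambda B$ and $Y=\Lambda'B'$ have costs $R$ and $R'$, then for any matrix $A$ over $\F_p$,
\begin{equation}\label{eq:tensor}
XAY^T=\Lambda\,(BAB'^T)\,\Lambda'^T .
\end{equation}
So $XAY^T$ is determined by $RR'$ bilinear queries, read modulo $p$.

\subsection{One Nonzero Entry per Column}
The coin-weighing matrices of Lindstr\"om \cite{L} and of Cantor and Mills \cite{CM} produce large weights from binary rows, with a triangular pattern of cross terms. We use a variant with no cross terms.

\begin{theorem}[Sparse Simulation]\label{thm:sparse}
A matrix $X\in K^{p\times n}$ with at most one nonzero entry in each column has cost $O(ep)$.
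\end{theorem}
\begin{proof}
Take a prime $r$ with $\sqrt p\le r\le 2\lceil\sqrt p\rceil$. Expand each entry in an $\F_p$-basis of $K$, and write each coordinate with two digits in base $r$. Then $X$ is a $K$-linear combination of $2e$ matrices with entries in $\{0,\dots,r-1\}$ and at most one nonzero entry per column. It suffices to show that each of these has cost at most $2r^2+r$.

Identify the $p$ rows with distinct points of the plane $\F_r^2$. Let $B$ have one row for each of the $r^2+r$ affine lines and one for each of the $r^2$ points. Suppose that a column has the value $a$ at the point $P$. Choose $a$ distinct lines through $P$. In that column of $B$, put a $1$ at each chosen line, and at each point other than $P$ that lies on a chosen line.

Now, for any point $P'$, add the rows of the lines through $P'$ and subtract the row of $P'$. In our column this gives $a$ if $P'=P$. If $P'\ne P$ it gives $0$, because at most one chosen line contains $P'$. So we have recovered row $P'$ of the matrix.
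\end{proof}

\subsection{Vandermonde Matrices}
The next proof interpolates along a low-degree curve defined over the prime field. This idea comes from work on polynomial evaluation by Bhargava, Ghosh, Kumar and Mohapatra \cite{BGKM}.

\begin{theorem}[Vandermonde Simulation]\label{thm:vand}
Let $p\ge 4e$ and $t\ge p^2$. For any $c_v,\beta_v\in K$, the matrix $(c_v\beta_v^k)_{0\le k<t,\;v\in[n]}$ has cost $O(e^2t)$.
\end{theorem}
\begin{proof}
Let $a=\lfloor p/2\rfloor$ and $b=\lfloor p/(2e)\rfloor$. The element $\beta_v$ has degree at most $e$ over $\F_p$. So there is a polynomial $g_v\in\F_p[z]$ of degree less than $e$ with $g_v(\beta_v)=\beta_v^a$. For $0\le i<a$ and $0\le j<b$, the polynomial $z^ig_v(z)^j$ has degree less than $p$. Let $\lambda_\tau$, for $\tau\in\F_p$, be the Lagrange basis polynomials on $\F_p$. Interpolating at $\beta_v$ gives
\[
c_v\beta_v^{i+aj}=\sum_{\tau\in\F_p}c_v\lambda_\tau(\beta_v)\,\tau^ig_v(\tau)^j=\sum_{\tau,s\in\F_p}\tau^is^j\,X_\tau(s,v),
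\]
where $X_\tau(s,v)$ equals $c_v\lambda_\tau(\beta_v)$ if $g_v(\tau)=s$ and is $0$ otherwise. Theorem \ref{thm:sparse} applies to each of the $p$ matrices $X_\tau$. Hence the first $ab\ge p^2/(16e)$ rows have cost $O(ep^2)$. Every later batch of $ab$ rows has the same form, with different multipliers $c_v$. Summing over $\lceil t/(ab)\rceil$ batches proves the claim.
\end{proof}

\section{Decoding Tools}
In this section we collect three standard tools, with proofs.

\subsection{Free Sets}
Let $\cA$ be a $K$-vector space of functions on a finite set $\Omega$. Call $S\subseteq\Omega$ \emph{free} for $\cA$ if every function $S\to K$ extends to a member of $\cA$. Equivalently, no nonzero $c$ supported on $S$ satisfies $\sum_\xi c(\xi)\phi(\xi)=0$ for all $\phi\in\cA$. The following is Prony's method in the form of error-correcting pairs \cite{P}.

\begin{theorem}[Support Recovery]\label{thm:prony}
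Let $x\in K^\Omega$ have support $S$, and suppose that $S\cup\{\xi\}$ is free for every $\xi\in\Omega$. Then $x$ can be computed by linear algebra from the bilinear form $\langle\phi,\psi\rangle=\sum_\xi x(\xi)\phi(\xi)\psi(\xi)$ on $\cA$.
\end{theorem}
\begin{proof}
Since $S$ is free, the kernel of the form consists exactly of the $\phi$ that vanish on $S$. Since each $S\cup\{\xi\}$ is free, the set of common zeros of this kernel is exactly $S$. For $\xi\in S$, take $\phi$ equal to $1$ at $\xi$ and $0$ on the rest of $S$. Then $x(\xi)=\langle\phi,\phi\rangle$.
\end{proof}

\subsection{From Residues to Weights}
As in \cite{BMparity}, we work modulo a prime. We return to the true weights by $p$-adic lifting \cite{D}.

\begin{theorem}[Lifting]\label{thm:lift}
Let $B$ be a binary matrix with $N$ columns, and let $\mathcal S$ be a family of subsets of $[N]$ closed under taking subsets. Suppose that a polynomial-time algorithm recovers every $x\in\F_p^N$ with support in $\mathcal S$ from $Bx$. Then $x\mapsto Bx$ is injective on real vectors with support in $\mathcal S$, and can be inverted in polynomial time on rational ones.
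\end{theorem}
\begin{proof}
Let $S,S'\in\mathcal S$. A vector supported on $S\cup S'$ is a difference of two vectors with supports in $\mathcal S$. So the columns indexed by $S\cup S'$ are independent over $\F_p$, and hence over $\mathbb R$. This proves injectivity.

Let $x\neq0$ be rational with support $S$. After scaling, we may assume that $y=Bx$ is integral. Some maximal minor of the columns $S$ is prime to $p$. By Cramer's rule, each nonzero entry of $x$ has $p$-adic valuation between $0$ and $k=\lceil\log_p(N!\,\|y\|_\infty)\rceil$. The given algorithm finds $x_0=x\bmod p$, which we view in $\{0,\dots,p-1\}^N$. The vector $(x-x_0)/p$ is again $p$-integral and supported in $S$, and its image $(y-Bx_0)/p$ is known. After $k+1$ such steps we know $x$ modulo $p^{k+1}$, and therefore we know $S$. We then solve $Bx=y$ on $S$.
\end{proof}

A bilinear query is a binary row acting on the entries of $A$. Thus, it will suffice to recover matrices over $\F_p$.

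\subsection{Ranks and Poles}
We shall prove that sets are free by counting poles.

\begin{theorem}[Rank Bound]\label{thm:rank}
Let $M$ be a matrix over $K(z)$ whose entries have degree at most $-T$. Suppose that their finite poles are simple and lie in $K$, and let $M_\zeta$ be the matrix of residues at $\zeta$. Then
\[
T\cdot\rank M\le\sum_\zeta\rank M_\zeta .
\]
\end{theorem}
\begin{proof}
Take a nonsingular submatrix of order $\rho=\rank M$. Its determinant has degree at most $-\rho T$, so it has at least $\rho T$ finite poles, counted with multiplicity. For each $\zeta$, constant row operations make all but at most $\rank M_\zeta$ rows regular at $\zeta$. So the determinant has a pole of order at most $\rank M_\zeta$ there.
\end{proof}

\section{Bounded Edge Count}\label{sec:edges}
Here we recover an $h\times n$ matrix with at most $m$ nonzero entries in arbitrary positions.

\subsection{Sign Codes and Square Roots}
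Let $N\ge\max(h,n)$ be large, and let $H=2^\ell$ be the least power of two with $H\ge h$. Choose a prime $p\in[N^{\epsilon/2},2N^{\epsilon/2}]$ and put $e=2\lceil4/\epsilon\rceil$. For large $N$ we have $p>\max(\ell,4e)$. The subfield $K_0=\F_{p^{e/2}}$ has at least $N^2$ elements, and each of them is a square in $K$.

Give the rows distinct labels $\sigma(u)\in\{\pm1\}^\ell$, and give the columns distinct labels $\beta_v\in K_0\setminus\F_p$. For $i\in[\ell]$, fix a square root $y_{v,i}\in K^*$ of $\beta_v-i$. For $I\subseteq[\ell]$, put
\[
\sigma_I(u)=\prod_{i\in I}\sigma_i(u),\qquad y_{v,I}=\prod_{i\in I}y_{v,i},\qquad \eta_I(u,v)=\sigma_I(u)\,y_{v,I}.
\]
Let $\cA_t$ be the span of the functions $\beta_v^k\eta_I(u,v)$ with $I\subseteq[\ell]$ and $0\le k<t$. This is an algebraic geometry code on the curve $y_i^2=z-i$ $(i\in[\ell])$. We have
\begin{equation}\label{eq:product}
\eta_I\eta_J=\eta_{I\triangle J}\prod_{i\in I\cap J}(\beta_v-i),
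\end{equation}
so a product of two members of $\cA_t$ lies in $\cA_{2t+\ell}$.

\subsection{Independence}
\begin{theorem}[Free Sets for Sign Codes]\label{thm:signfree}
Every $S\subseteq[h]\times[n]$ with $|S|<H(t+1-\ell)$ is free for $\cA_t$.
\end{theorem}
\begin{proof}
Suppose that a nonzero $c$ supported on $S$ annihilates $\cA_t$. Define
\[
r_I(z)=\sum_{u,v}\frac{c_{uv}\,\eta_I(u,v)}{z-\beta_v}.
\]
Expanding in powers of $1/z$ shows that $\deg r_I\le-t-1$. The residue of $r_I$ at $\beta_v$ is $y_{v,I}\sum_uc_{uv}\sigma_I(u)$. The Walsh--Hadamard transform is invertible in odd characteristic, so some $r_I$ is nonzero.

The polynomials $z-1,\dots,z-\ell$ are multiplicatively independent modulo squares. Adjoining their square roots $Y_1,\dots,Y_\ell$ to $K(z)$ therefore gives a field of degree $H$, with basis $Y_I=\prod_{i\in I}Y_i$. Let $w$ be the $K(z)$-linear functional on this field with $w(Y_I)=r_I$. A nonzero functional on a field gives a nondegenerate form $(f,g)\mapsto w(fg)$. Hence the matrix
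\[
M_{IJ}=w(Y_IY_J)=r_{I\triangle J}(z)\prod_{i\in I\cap J}(z-i)
\]
has rank $H$. Its entries have degree at most $\ell-t-1$. By \eqref{eq:product}, its residue at $\beta_v$ has entries $\sum_uc_{uv}\eta_I(u,v)\eta_J(u,v)$. So the rank of this residue is at most the number of elements of $S$ in column $v$. Theorem \ref{thm:rank} gives $H(t+1-\ell)\le|S|$, a contradiction.
\end{proof}

\subsection{Queries and Capacity}
\begin{theorem}[Sparse Matrices]\label{thm:edges}
For any $N\ge\max(h,n)$, the $h\times n$ matrices with at most $m$ nonzero entries have an explicit design of size $O(m+hN^\epsilon)$.
\end{theorem}
\begin{proof}
We may take $N=\max(h,n)$. If $N$ is bounded, query every entry. Otherwise put $t=\lceil(m+2)/H\rceil+\ell+p^2$, so that every set of $m+1$ positions is free for $\cA_t$. By Theorems \ref{thm:prony} and \ref{thm:lift}, it suffices to compute, for $A$ over $\F_p$, the sums
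\[
\sum_{u,v}\sigma_I(u)\,A_{uv}\,y_{v,I}\beta_v^k\qquad(I\subseteq[\ell],\ \ 0\le k<2t+\ell).
\]
Fix $I$. The row $\sigma_I$ is the difference of the indicators of $\{\sigma_I=1\}$ and $\{\sigma_I=-1\}$, so it has cost $2$. The matrix $(y_{v,I}\beta_v^k)$ has cost $O(t)$ by Theorem \ref{thm:vand}. By \eqref{eq:tensor}, the total number of queries is $O(Ht)=O(m+hN^\epsilon)$.
\end{proof}

\begin{corollary}\label{cor:edges}
Weighted graphs with at most $m$ edges have an explicit design of size $O(m+n^{1+\epsilon})$. For fixed $d\ge2$, weighted $d$-partite $d$-uniform hypergraphs with known parts of size $n$ and at most $m$ edges have one of size $O(m+n^{d-1+\epsilon})$.
\end{corollary}
\begin{proof}
For graphs, take $h=n$. For hypergraphs, pad $n$ to a power of two. Index the rows by tuples from the first $d-1$ parts, and let $\sigma$ concatenate the labels of the vertices in a tuple. Each set $\{\sigma_I=\pm1\}$ is then a disjoint union of at most $2^{d-1}$ product sets. So each bilinear query above is a sum of at most $2^{d-1}$ additive queries. Apply the theorem with $\epsilon/d$.
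\end{proof}

\section{Bounded Degree}\label{sec:degree}
The previous design spends $n^\epsilon$ queries on every row, because it uses as many characters as there are rows. To remove this overhead we need a group much smaller than the number of rows. We shall place the rows on an elliptic curve and let the group act by translations. We use the Riemann--Roch theorem in genus one, the identification of the points of the curve with its divisor classes of degree zero, the Weil pairing and the Hasse bound. See \cite{S} for all of these.

\subsection{Elliptic Codes and Monomials}
Let $n$ be large. By the prime number theorem for progressions, there is a prime $p\equiv2\pmod 3$ in $[n^{1/4},2n^{1/4}]$. Put $K=\F_{p^6}$ and $H=p+1$, and fix $\omega\in K^*$ of order $H$. Let $E$ be the elliptic curve $y^2=x^3+1$, with identity $O$.

Cubing is a bijection of $\F_p$, so the group $\Gamma=E(\F_p)$ has order $H$. It is also cyclic. Indeed, if it contained the full $r$-torsion for a prime $r$, then $r$ would divide $p+1$, and also $p-1$ by the Weil pairing. This forces $r=2$, but $x^3+1$ has only one root in $\F_p$. Fix a generator $G$ of $\Gamma$.

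Let $\Theta=\sum_{P\in\Gamma}(P)$, a divisor of degree $H$. For $j\ge1$, let $L(j\Theta)$ be the space of $f\in K(E)$ with $\dv f+j\Theta\ge0$, together with zero. It has dimension $jH$. It can be computed by linear algebra: $(x^p-x)^jf$ ranges over the polynomials in $x,y$ with pole order at most $j(2p+1)$ at $O$ and with prescribed vanishing at the zeros of $x^p-x$.

Give the rows distinct points $P_u\in E(K)\setminus\Gamma$. Give the columns labels $z_v\in K^*$ such that the powers $z_v^H$ are distinct. There are enough points by the Hasse bound, and enough labels since $(p^6-1)/H\ge n$. Consider the map
\[
\gamma(P,z)=(P+G,\ \omega z),
\]
which has order $H$. Let $\cA_{j,t}$ be the space of $\gamma$-invariant elements of $L(j\Theta)\otimes K[z]$ with degree less than $Ht$ in $z$. We view its members as functions of $(u,v)$ by evaluating them at $(P_u,z_v)$. A product of two members of $\cA_{3,t}$ lies in $\cA_{6,2t}$.

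Since $p\nmid H$ and $\omega\in K$, translation by $G$ is diagonalizable on $L(6\Theta)$. Take a basis of $6H$ eigenfunctions, with $f(P+G)=\omega^{-i_f}f(P)$ and $0\le i_f<H$. Then $\cA_{6,2t}$ is spanned by the functions
\begin{equation}\label{eq:basis}
f(P_u)\,z_v^{i_f}\,(z_v^H)^k\qquad(f\text{ in this basis},\ \ 0\le k<2t).
\end{equation}

\subsection{Independence}
The next theorem is the main step. It rests on the classical fact that twisting an elliptic curve by a point of order $H$ can force the degree of every rational divisor to be a multiple of $H$ \cite{LT}. We prove the form that we need.

\begin{theorem}[Free Sets for Elliptic Codes]\label{thm:ellfree}
Let $S$ be a set of at most $(H-1)t$ positions, with fewer than $3H$ in each column. Then $S$ is free for $\cA_{3,t}$.
\end{theorem}
\begin{proof}
Suppose that a nonzero $c$ supported on $S$ annihilates $\cA_{3,t}$. The $\gamma$-orbits of the points $(P_u,z_v)$ are disjoint and have size $H$. Extend $c$ to a function $\tilde c(P,\zeta)$ that is constant on each of these orbits and zero elsewhere. Its support has at most $H|S|$ points, and fewer than $3H$ of them share any one value of $\zeta$. For any $\phi\in L(3\Theta)\otimes K[z]$ of degree less than $Ht$, the sum $\sum_{i<H}\phi\circ\gamma^i$ lies in $\cA_{3,t}$. Hence $\tilde c$ annihilates every such $\phi$.

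\emph{Step 1: a functional of low rank.} Let $F=K(z)$. For $f\in L(3\Theta)$, define
\[
w(f)=\sum_{P,\zeta}\frac{\tilde c(P,\zeta)\,f(P)}{z-\zeta}\in F.
\]
Expanding in powers of $1/z$ gives $\deg w(f)\le-Ht-1$. By Riemann--Roch, fewer than $3H$ distinct points impose independent conditions on $L(3\Theta)$. So some residue is nonzero, and $w\ne0$.

Regard $E$ as a curve over $F$, with Riemann--Roch spaces $L_F(j\Theta)=L(j\Theta)\otimes_KF$. Extend $w$ to an $F$-linear functional on $L_F(3\Theta)$. Let $M$ be the $H\times2H$ matrix with entries $w(fg)$, where $f$ and $g$ run over $K$-bases of $L(\Theta)$ and $L(2\Theta)$. Each point in the support of $\tilde c$ contributes a matrix of rank at most one to a single residue of $M$. By Theorem \ref{thm:rank},
\[
(Ht+1)\rank M\le H|S|\le H(H-1)t,
\]
so $\rank M\le H-2$. Therefore the space
\[
W=\{f\in L_F(\Theta): w(fg)=0\text{ for all }g\in L_F(2\Theta)\}
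\]
has dimension at least $2$ over $F$. Let $Z$ be its base divisor, that is, the largest divisor on $E$ over $F$ with $\dv f+\Theta\ge Z$ for all nonzero $f\in W$. It is effective. Since $W\subseteq L_F(\Theta-Z)$, Riemann--Roch gives $\deg Z\le H-2$.

\emph{Step 2: $Z\ne0$.} This is the base-point-free pencil trick \cite{ACGH}. Suppose that $Z=0$, and take a nonzero $f_1\in W$. Since $F$ is infinite, $W$ is not a finite union of proper subspaces. So there is a nonzero $f_2\in W$ such that the effective divisors $Z_1=\dv f_1+\Theta$ and $Z_2=\dv f_2+\Theta$ are disjoint. Consider the map
\[
L_F(2\Theta)^2\to L_F(3\Theta),\qquad(g_1,g_2)\mapsto f_1g_1+f_2g_2 .
\]
A nonzero pair in its kernel is determined by $g=g_1/f_2=-g_2/f_1$. We have both $\dv g\ge-\Theta-Z_2$ and $\dv g\ge-\Theta-Z_1$, so $g\in L_F(\Theta)$. Thus the kernel has dimension at most $H$, and the image has dimension at least $4H-H=3H$. The map is therefore onto. But $w$ vanishes on its image, which contradicts $w\ne0$.

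\emph{Step 3: $H$ divides $\deg Z$.} Let $\alpha$ be the automorphism $\phi\mapsto\phi\circ\gamma$ of the field $F(E)=K(E)(z)$. It maps $F$ and each $L_F(j\Theta)$ to itself. For $f\in L(3\Theta)$, the invariance of $\tilde c$ gives
\[
w(\alpha f)=\sum_{P,\zeta}\frac{\tilde c(P,\zeta)f(P+G)}{z-\zeta}=\sum_{P,\zeta}\frac{\tilde c(P,\zeta)f(P)}{z-\zeta/\omega}=\omega\,\alpha(w(f)).
\]
Both sides are semilinear over $F$, so the identity holds on all of $L_F(3\Theta)$. Hence $\alpha W=W$, and so $\alpha Z=Z$.

Let $\delta=\deg Z$. There is a point $P_0\in E(F)$ such that $Z$ is linearly equivalent to $(P_0)+(\delta-1)(O)$. By L\"uroth's theorem, there is no nonconstant map from the projective line to a curve of genus one. So $E(F)=E(K)$, and $P_0$ is a constant point. Now $\alpha$ preserves linear equivalence, and it acts on constant divisors as translation by $-G$. Therefore
\[
(P_0)+(\delta-1)(O)\ \sim\ (P_0-G)+(\delta-1)(-G).
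\]
Adding the points on each side in the group law gives $\delta G=O$. So $H$ divides $\delta$, whereas Steps 1 and 2 gave $1\le\delta\le H-2$. This contradiction proves the theorem.
\end{proof}

\subsection{Queries and Capacity}
The row codes $f(P_u)$ are no longer signs, so they too must be simulated. We do this by splitting the rows into $p$ groups of nearly equal load and measuring all the groups at once.

\begin{theorem}[Degree Bounds]\label{thm:degree}
Let $d_1,\dots,d_n\in[n]$ be given. The weighted graphs in which each vertex $v$ has at most $d_v$ neighbors have an explicit design of size $O(\sum_vd_v)$. In particular, for every $\Delta\ge1$, weighted graphs of maximum degree at most $\Delta$ have an explicit design of size $O(\Delta n)$. The implied constants are absolute.
\end{theorem}
\begin{proof}
Let $D=\sum_vd_v\ge n$. If $n$ is bounded, query every pair. Otherwise, call $v$ heavy if $d_v>p$ and light if not. By Theorem \ref{thm:edges} with $h=1$ and $\epsilon=1/4$, the row of a heavy vertex $v$ is recovered from $O(d_v)$ queries. By symmetry, it remains to recover the submatrix on the light vertices. From now on, all queries are supported on those vertices.

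Assign the light vertices one at a time to groups $U_1,\dots,U_p$, always choosing a group whose current sum of bounds $d_u$ is least. Each sum ends up at most $s=\lceil D/p\rceil+p$. So the rows of any one group contain at most $s$ nonzero entries, with at most $p$ in each column. Put $t=\lceil(s+1)/p\rceil+p^2$. By Theorem \ref{thm:ellfree}, any such support is free for $\cA_{3,t}$, even after one more position is added. By Theorems \ref{thm:prony} and \ref{thm:lift} and by \eqref{eq:basis}, it suffices to compute, for $A$ over $\F_p$, the sums
\[
\sum_{u\in U_b}\sum_vf(P_u)\,A_{uv}\,z_v^{i_f}(z_v^H)^k\qquad(b\in[p],\ \ 0\le k<2t)
\]
for each of the $6H$ eigenfunctions $f$.

For fixed $f$, these sums are the entries of a matrix $XAY^T$. Here $X(b,u)$ equals $f(P_u)$ if $u\in U_b$ and is $0$ otherwise, so $X$ has cost $O(p)$ by Theorem \ref{thm:sparse}. The matrix $Y(k,v)=z_v^{i_f}(z_v^H)^k$ has cost $O(t)$ by Theorem \ref{thm:vand}. By \eqref{eq:tensor}, the total number of queries is
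\[
O(Hpt)=O(ps+p^4)=O(D+n)=O(D).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:two}
If $m\ge n^\epsilon$, every unweighted graph with at most $m$ edges can be learned in deterministic polynomial time with $O(m)$ queries in two rounds.
\end{corollary}
\begin{proof}
The degree vector $\mathbf 1^TA$ has at most $2m$ nonzero entries. Learn it in the first round by Theorem \ref{thm:edges} with $h=1$. In the second round, apply Theorem \ref{thm:degree} to the vertices of positive degree.
\end{proof}

\section{Further Graph Classes}
For a map $\pi:[n]\to[h]$, let $A^\pi$ be the $h\times n$ matrix with entries $A^\pi_{jv}=\sum_{\pi(u)=j}A_{uv}$. It has no more nonzero entries than $A$, and a bilinear query to $A^\pi$ is a bilinear query to $A$. So Theorem \ref{thm:edges} recovers $A^\pi$. In this section we give two applications.

\subsection{Forests and Planar Graphs}
Call a graph \emph{$\Delta$-sparse} if every vertex set $U$ spans at most $\Delta|U|$ edges. Forests are $1$-sparse, planar graphs are $3$-sparse, and $\Delta$-degenerate graphs are $\Delta$-sparse. Their degrees may be arbitrarily large. Our decoder peels vertices of low degree as in \cite{B}, and prunes its estimate as in model-based compressed sensing \cite{BCDH}.

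\begin{theorem}[Uniformly Sparse Graphs]\label{thm:forest}
For every integer $\Delta\ge1$, weighted $\Delta$-sparse graphs have an explicit design of size $O(\Delta^2n)$.
\end{theorem}
\begin{proof}
Let $k=40\Delta$. If $9k>\sqrt n$, query every pair. Otherwise, take a prime $r\in[\sqrt n,2\lceil\sqrt n\rceil]$ and label the vertices by distinct pairs $(a,b)\in\F_r^2$. Let $\pi_i(a,b)=a+ib$ for $0\le i<9k$. Theorem \ref{thm:edges} with $\epsilon=1/2$ recovers each $A^{\pi_i}$ from $O(\Delta n)$ queries. These are all the queries.

Call the list of sums of a vector over the fibers of all the $\pi_i$ its \emph{sketch}. We now know the sketch of every column of $A$. Two vertices collide under at most one $\pi_i$, which has two consequences. First, if a vector has at most $k$ nonzero entries, then each coordinate equals the majority of the $9k$ sums that contain it. Second, a nonzero vector with at most $9k$ nonzero entries has a nonzero sketch.

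We maintain a $4\Delta$-sparse estimate $\hat A$, starting from $0$. The error graph $A-\hat A$ is then $5\Delta$-sparse. Suppose that it has $\mu$ edges. We show how to halve $\mu$.

Each vertex computes the majority vector from the sketch of its column of $A-\hat A$. It accepts this vector if the vector has at most $k$ nonzero entries and matches the sketch. Whenever an accepted vector has a nonzero value at a pair, we add that value to $\hat A$ at that pair. If both endpoints offer a value, we use just one of them.

A vertex of error degree at most $k$ accepts its true column. So a pair that is wrong after the update is of one of two kinds:
\begin{enumerate}
\item It is an old error whose endpoints both have error degree above $k$. There are at most $2\mu/k$ such vertices, and they span at most $10\Delta\mu/k=\mu/4$ errors.
\item Its value came from a wrong accepted vector. A vertex that accepts a wrong vector has error degree above $8k$. There are at most $2\mu/(8k)$ such vertices, and they offer at most $\mu/4$ pairs.
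\end{enumerate}

Finally we restore sparsity. In the updated $\hat A$, repeatedly set aside a vertex with at most $4\Delta$ neighbors among those that remain. Let $U$ be the set left at the end, and erase all edges of $\hat A$ inside $U$. The result is $4\Delta$-sparse. We erased at least $2\Delta|U|$ pairs, and at most $\Delta|U|$ of them are edges of $A$. So the erasure removes at least as many errors as it creates.

After $O(\log n)$ iterations, $\hat A=A$. Over a common denominator, each iteration adds only $O(\log n)$ bits to the entries.
\end{proof}

\subsection{Positive Weights}
With a few rounds of adaptivity we can treat every $m$, provided that the weights are positive. This removes the $m\log\log m$ term from the deterministic bound of \cite{BMtoward}.

\begin{theorem}[Positive Weights]\label{thm:positive}
For $2\le m\le n^2$, every graph with at most $m$ edges and positive rational weights can be learned in deterministic polynomial time with $O(m\log n/\log m)$ queries in $O(\log n/\log m)$ rounds.
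\end{theorem}
\begin{proof}
We first find the non-isolated vertices. We maintain at most $2m$ disjoint sets that cover them, starting from $[n]$. In each round, split every set into $m$ nearly equal parts. The vector of total weighted degrees of the parts has length at most $2m^2$ and at most $2m$ nonzero entries. Theorem \ref{thm:edges} with $\epsilon=1/2$ recovers it from $O(m)$ queries. By positivity, we may discard the parts whose total is zero. After $\lceil\log n/\log m\rceil$ rounds all sets are singletons. So we may now assume $n\le2m$, and we use Theorem \ref{thm:edges} with $N=2m$ and $\epsilon=1/10$ from here on.

Next, take a map $\pi$ with $O(m^{2/3})$ fibers, each of size $O(m^{1/3})$, and recover $A^\pi$ from $O(m)$ queries. By positivity, this gives each vertex $v$ a set $C_v$ containing all its neighbors, with $\sum_v|C_v|=O(m^{4/3})$.

In the last round, we recover the rows of the $O(m^{8/15})$ vertices with $|C_v|>m^{4/5}$ as one matrix, from $O(m)$ queries. For any other vertex $v$ and any $u\in C_v$, say that a map $\pi$ isolates $(u,v)$ if no other element of $C_v$ has the same image as $u$. In that case $A_{uv}=A^\pi_{\pi(u)v}$. Take a polynomial-size universal family of maps into $[\lceil m^{9/10}\rceil]$ \cite{CW}. A random member fails to isolate a given pair with probability at most $m^{-1/10}$. So by exhaustive search we can find a member that isolates all but an $m^{-1/10}$ fraction of any given set of pairs. A constant number of such maps isolates all $O(m^{4/3})$ pairs. We recover $A^\pi$ for each of them, again from $O(m)$ queries.
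\end{proof}

\section{Query Complexity Summary}
The table collects our bounds. Every algorithm in it is deterministic and runs in polynomial time.

\begin{center}
\begin{tabular}{l|c|c|l}
Graphs & Rounds & Queries & Result\\ \hline
weighted, degree at most $\Delta$ & $1$ & $O(\Delta n)$ & Theorem \ref{thm:degree}\\
weighted, $m\ge n^{1+\epsilon}$ edges & $1$ & $O(m)$ & Corollary \ref{cor:edges}\\
weighted forests, planar graphs & $1$ & $O(n)$ & Theorem \ref{thm:forest}\\
unweighted, $m\ge n^\epsilon$ edges & $2$ & $O(m)$ & Corollary \ref{cor:two}\\
positive weights, $m$ edges & $O(\frac{\log n}{\log m})$ & $O(\frac{m\log n}{\log m})$ & Theorem \ref{thm:positive}
\end{tabular}
\end{center}

The first three rows are optimal up to constants. Each class contains all weightings of some fixed graph whose number of edges has the stated order. Queries are linear in the weights, so fewer queries than edges cannot distinguish all these weightings.

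For unweighted graphs with at most $m$ edges, a query has at most $m+1$ possible answers. Counting then gives the familiar lower bound $\Omega(m\log(n^2/m)/\log m)$ \cite{CK}. So the fourth row is optimal for $m\le n^{2-\epsilon}$. Together with the linear-algebra bound, which also applies near a positive weighting, it shows that the fifth row is optimal for all $m$.

\section{Discussion}
We have made the bounded-degree theorem of Grebinski and Kucherov explicit for every degree, and extended it to arbitrary weights and unequal degree bounds. Both of our codes are direct sums of tensor products, which is what allows them to be measured with binary queries. In both, a group symmetry forces any linear dependence to produce a matrix of large rank, while each edge contributes only a small amount to that rank. This is why the number of edges they can hold is proportional to their size.

Two ranges remain open for explicit one-round designs. When only the number of edges is known and $m\le n^{1+o(1)}$, we do not reach the optimal $O(m\log n/\log m)$. The elliptic design needs a balanced partition of the vertices in advance, and the sign design pays $n^\epsilon$ per vertex. At the other end, unweighted graphs with $m=n^{2-o(1)}$ edges can be determined by $o(m)$ queries. Our designs recover arbitrary weights, so they cannot go below $m$.

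\begin{thebibliography}{99}

\bibitem{ACGH}
E. Arbarello, M. Cornalba, P. Griffiths, and J. Harris.
\newblock {\em Geometry of Algebraic Curves, Volume I}. Springer, 1985.

\bibitem{BCDH}
R. Baraniuk, V. Cevher, M. Duarte, and C. Hegde.
\newblock Model-based compressive sensing.
\newblock {\em IEEE Transactions on Information Theory}, 56, 2010.

\bibitem{B}
F. Becker, M. Matamala, N. Nisse, I. Rapaport, K. Suchan, and I. Todinca.
\newblock Adding a referee to an interconnection network: What can(not) be computed in one round.
\newblock In {\em IPDPS}, 2011.

\bibitem{BGKM}
V. Bhargava, S. Ghosh, M. Kumar, and C. K. Mohapatra.
\newblock Fast, algebraic multivariate multipoint evaluation in small characteristic and applications.
\newblock In {\em STOC}, 2022.

\bibitem{BMhyper}
N. H. Bshouty and H. Mazzawi.
\newblock Optimal query complexity for reconstructing hypergraphs.
\newblock In {\em STACS}, 2010. arXiv:1001.0405.

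\bibitem{BMparity}
N. H. Bshouty and H. Mazzawi.
\newblock On parity check $(0,1)$-matrix over $\mathbb{Z}_p$.
\newblock In {\em SODA}, 2011. ECCC TR09-067.

\bibitem{BMtoward}
N. H. Bshouty and H. Mazzawi.
\newblock Toward a deterministic polynomial time algorithm with optimal additive query complexity.
\newblock {\em Theoretical Computer Science}, 417, 2012.

\bibitem{CM}
D. G. Cantor and W. H. Mills.
\newblock Determination of a subset from certain combinatorial properties.
\newblock {\em Canadian Journal of Mathematics}, 18, 1966.

\bibitem{CW}
J. L. Carter and M. N. Wegman.
\newblock Universal classes of hash functions.
\newblock {\em Journal of Computer and System Sciences}, 18, 1979.

\bibitem{C}
S.-S. Choi.
\newblock Polynomial time optimal query algorithms for finding graphs with arbitrary real weights.
\newblock In {\em COLT}, 2013.

\bibitem{CK}
S.-S. Choi and J. H. Kim.
\newblock Optimal query complexity bounds for finding graphs.
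\newblock In {\em STOC}, 2008.

\bibitem{D}
J. D. Dixon.
\newblock Exact solution of linear equations using $p$-adic expansions.
\newblock {\em Numerische Mathematik}, 40, 1982.

\bibitem{E}
Y. E. Erginbas, J. S. Kang, E. Polito, and K. Ramchandran.
\newblock Adaptive sparse M\"obius transforms for learning polynomials.
\newblock arXiv:2602.06246, 2026.

\bibitem{G}
V. Grebinski.
\newblock On the power of additive combinatorial search model.
\newblock In {\em COCOON}, 1998.

\bibitem{GK}
V. Grebinski and G. Kucherov.
\newblock Optimal reconstruction of graphs under the additive model.
\newblock {\em Algorithmica}, 28, 2000.

\bibitem{K}
J. H. Kim.
\newblock Finding weighted graphs by combinatorial search.
\newblock arXiv:1201.3793, 2012.

\bibitem{LT}
S. Lang and J. Tate.
\newblock Principal homogeneous spaces over abelian varieties.
\newblock {\em American Journal of Mathematics}, 80, 1958.

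\bibitem{L}
B. Lindstr\"om.
\newblock On a combinatorial problem in number theory.
\newblock {\em Canadian Mathematical Bulletin}, 8, 1965.

\bibitem{M}
H. Mazzawi.
\newblock Optimally reconstructing weighted graphs using queries.
\newblock In {\em SODA}, 2010.

\bibitem{P}
R. Pellikaan.
\newblock On decoding by error location and dependent sets of error positions.
\newblock {\em Discrete Mathematics}, 106/107, 1992.

\bibitem{S}
J. H. Silverman.
\newblock {\em The Arithmetic of Elliptic Curves}. Springer, second edition, 2009.

\end{thebibliography}

\end{document}
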